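# Chernoff information and optimal horizon-free bounds in the multi-armed bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit policy that accepts a probability $\beta$ of failure can stop exploring for good. Audibert, Munos and Szepesvári proved this for rewards in $[0,1]$: with probability $1-\beta$, their policy plays an arm with gap $\Delta$ and variance $\sigma^2$ at most about $(8\sigma^2/\Delta^2+16/\Delta)\log(1/\beta)$ times over an infinite horizon. We determine the best possible coefficient in this theorem. It is the inverse of a Chernoff information. We prove non-asymptotic upper and lower bounds that match as $\beta\to0$, and the lower bound applies to every policy whose total regret is finite with probability $1-\beta$ on all instances. We also compute the exact coefficient of the high-probability regret of our policy. In terms of variances, it lowers the factor $8$ to $2$ when no single arm dominates. No policy with the optimal number of plays has a smaller regret coefficient, and no policy with the finite-regret guarantee improves it by more than a factor of two. For fixed $\beta$ and a vanishing gap, the same policy attains the optimal iterated-logarithm rate, including its constant.

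## 1 Introduction and notations

An *instance* is a list $\nu=(\nu_1,\dots,\nu_K)$ of $K\ge2$ laws on $[0,1]$. The $s$-th play of arm $k$ returns $X_{k,s}\sim\nu_k$, and all these variables are independent. Write $\mu_k$ and $\sigma_k^2$ for the mean and variance of $\nu_k$, and set
$$\mu^*=\max_k\mu_k,\qquad \Delta_k=\mu^*-\mu_k,\qquad \mathcal S=\{k:\Delta_k>0\}.$$
There may be several optimal arms. Our bounds concern instances with $\mathcal S\neq\emptyset$.

A *policy* selects arms using past observations and, possibly, independent randomization. Let $T_k(n)$ count the plays of arm $k$ in the first $n$ rounds, and let $R_n=\sum_{k\in\mathcal S}\Delta_kT_k(n)$ be the pseudo-regret. We study the totals
$$T_k=\lim_{n\to\infty} T_k(n),\qquad R=\lim_{n\to\infty} R_n .$$
For $0<\beta<1$, put $L=\log(1/\beta)$. The best bound on a variable $Y$ that holds with probability $1-\beta$ is
$$q_\beta(Y)=\inf\{y:\mathbb P(Y>y)\le\beta\}.$$
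A policy is *$\beta$-sound* if $\mathbb P(R=\infty)\le\beta$ on every instance. Any policy with a horizon-free regret bound at confidence $1-\beta$ is $\beta$-sound.

For $k\in\mathcal S$, let
$$a_k=\frac{2\sigma_k^2}{\Delta_k}+2 .$$
When $\mu^*<1$, we also put $h=\log\frac1{1-\mu^*}$, $H=1+h$, and
$$\mathcal K(Q)=\inf\{\mathrm{KL}(Q,P):P\text{ has mean at least }\mu^*\},\qquad 
\mathcal C_k=\inf_Q\max\{\mathrm{KL}(Q,\nu_k),\mathcal K(Q)\}. \tag{1}$$
Here $P$ and $Q$ range over laws on $[0,1]$. Thus $\mathcal C_k$ is the smallest Chernoff information [6] between $\nu_k$ and a law that would make arm $k$ optimal.

Audibert, Munos and Szepesvári [3, Theorems 2 and 3] (see also [4]) proved that, with probability $1-\beta$, their $\beta$-UCB policy satisfies $T_k\le\bar u_k$ for all $k\in\mathcal S$, and hence $R\le\sum_{k\in\mathcal S}\Delta_k\bar u_k$. Here $\bar u_k$ is the least positive integer such that
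$$\bar u_k>w_k\log\frac{4K\bar u_k(\bar u_k+1)}\beta,\qquad w_k=\frac{8\sigma_k^2}{\Delta_k^2}+\frac{16}{\Delta_k}. \tag{2}$$
For sub-Gaussian noise, Abbasi-Yadkori, Pál and Szepesvári [1] later obtained the bound $3+16\Delta_k^{-2}\log(2K/(\Delta_k\beta))$.

For the *expected* number of plays, the optimal coefficient of $\log n$ is known to be $1/\mathcal K(\nu_k)$ [14, 5, 12, 10]. The tails of policies attaining it are studied in [7, 17]. Those policies never stop exploring, so these results do not identify the best replacement for $w_k$ in (2). To our knowledge that question has remained open. We show that the answer is $1/\mathcal C_k$.

## 2 The $\beta$-MUCB policy

### 2.1 The algorithm

For $\lambda>0$, let
$$\varphi(\lambda)=(3+|\log\lambda|)\log^2(3+|\log\lambda|).$$
For $m\in[0,1]$ and $s\ge0$, define, with $1/0=\infty$,
$$W_{k,s}(m)=\int_0^{1/(1-m)}\prod_{i=1}^s\big(1+\lambda(m-X_{k,i})\big)\,\frac{d\lambda}{2\lambda\varphi(\lambda)},$$
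$$B_{k,s}=\sup\{m\in[0,1]:W_{k,s}(m)\le2/\beta\}.$$

> **$\beta$-MUCB (mixture UCB) policy:** in round $t$, select an arm whose index $B_{k,T_k(t-1)}$ is largest.

The index does not depend on $K$ or on a horizon. It is a betting confidence bound in the sense of Waudby-Smith and Ramdas [19]. Mixing densities of this kind go back to Robbins [18] and were used for betting by Orabona and Jun [16]. Our contribution is the sharp analysis of the resulting bandit policy.

The analysis uses the threshold
$$b(\lambda)=\ell(\lambda)+\log(2\ell(\lambda)),\qquad \ell(\lambda)=\log\frac{4\varphi(\lambda)}\beta .$$
It is a continuous increasing function of $|\log\lambda|$. For fixed $z$ we have $b(z)=L+\log L+O(1)$ as $\beta\to0$. For fixed $\beta$ we have $b(z)\sim\log\log z$ as $z\to\infty$.

**Theorem 1.** *Fix an arm $k$.*

*(i) With probability at least $1-\beta/2$, $B_{k,s}\ge\mu_k$ for all $s\ge0$.*

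*(ii) If $m\in[0,1]$, $0<\lambda<1/(1-m)$ and $\sum_{i=1}^s\log(1+\lambda(m-X_{k,i}))\ge b(\lambda)$, then $B_{k,s}<m$.*

*Proof.* See Section A.1.

### 2.2 Properties of the $\beta$-MUCB policy

Our main upper bound concerns the number of plays.

**Theorem 2.** *For $k\in\mathcal S$, let $z_k=5a_k\vee e^h$ and*
$$u_k=1+\left\lfloor\min\left\{\frac{b(z_k)\vee\log(2K/\beta)}{\mathcal C_k},\ \Big(\frac{8\sigma_k^2}{\Delta_k^2}+\frac8{\Delta_k}\Big)\big[b(a_k)\vee\log(2K/\beta)\big]\right\}\right\rfloor, \tag{3}$$
*where the first term of the minimum is omitted if $\mu^*=1$. With probability at least $1-\beta$, the $\beta$-MUCB policy satisfies $T_k\le u_k$ for all $k\in\mathcal S$. Moreover, $u_k\le\bar u_k$ for every instance and every $\beta$.*

*Proof.* See Section A.3.

In particular, $\beta$-MUCB is $\beta$-sound. The gain over (2) can be arbitrarily large: if $\nu_k=\delta_{1-2\varepsilon}$ and $\mu^*=1-\varepsilon$, then $1/\mathcal C_k=1/\log2$, whereas $w_k=16/\varepsilon$.

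The constant $\mathcal C_k$ can be computed by optimizing over two real parameters. For $\rho>0$ and $0<\lambda<1/(1-\mu^*)$, put
$$G_k(\rho,\lambda)=-\log\mathbb E\big[(1+\lambda(\mu^*-X_{k,1}))^{-\rho}\big],\qquad G_k(\rho)=\sup_\lambda G_k(\rho,\lambda).$$
Negative moments of this kind also govern the type-II error of test martingales; see Forré [9].

**Lemma 1.** *Let $k\in\mathcal S$.*

*(i) If $\mu^*<1$, then*
$$G_k(\rho)=\min_Q\{\mathrm{KL}(Q,\nu_k)+\rho\mathcal K(Q)\}\quad\text{for all }\rho>0,\qquad \mathcal C_k=\sup_{\rho>0}\frac{G_k(\rho)}{1+\rho}.$$

*(ii) For $\rho>0$ and $\lambda=\frac2{(1+\rho)a_k}$, we have $G_k(\rho,\lambda)\ge\frac\rho{1+\rho}\frac{\Delta_k}{a_k}$. In particular, $\mathcal C_k\ge\Delta_k/(4a_k)$ when $\mu^*<1$.*

*Proof.* See Section A.2.

Multiplying (3) by $\Delta_k$ and summing gives a regret bound. That bound is wasteful, because it allows every arm to suffer a deviation of probability about $\beta$ in the same run. The correct coefficient is
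$$\Gamma=\inf_{(\rho_k)\in(0,\infty)^{\mathcal S}}\left\{\sum_{k\in\mathcal S}\frac{\rho_k\Delta_k}{G_k(\rho_k)}+\max_{k\in\mathcal S}\frac{\Delta_k}{G_k(\rho_k)}\right\}. \tag{4}$$
Replacing the maximum by a sum shows that $\Gamma\le\sum_{k\in\mathcal S}\Delta_k/\mathcal C_k$, with equality when $|\mathcal S|=1$.

**Theorem 3.** *If $\mu^*<1$, then with probability at least $1-\beta$ the $\beta$-MUCB policy satisfies*
$$R\le\Gamma\,\big[b(\Gamma\vee e^h)+h\big]. \tag{5}$$
*For any $\mu^*\le 1$, with probability at least $1-\beta$ it satisfies*
$$R\le\left(\sqrt{\sum_{k\in\mathcal S}a_k\,(b(a_k)+1)}+\sqrt{\log(2/\beta)\max_{k\in\mathcal S}a_k}\right)^2. \tag{6}$$

*Proof.* See Section A.4.

The right side of (5) is $\Gamma L+O(\log L)$ as $\beta\to0$. With $N$ identical suboptimal arms, the coefficient of $L$ in (6) is $(1+\sqrt N)^2(2\sigma^2/\Delta+2)$, against $N(8\sigma^2/\Delta+16)$ in [3]. The bound (6) also has no $\log K$ term, and it replaces $\log(1/\Delta_k)$ by an iterated logarithm. The idea of avoiding a union bound by summing independent crossing times comes from the analysis of lil'UCB for best-arm identification [13].

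## 3 Lower bounds

Throughout this section $\mu^*<1$. This restriction cannot be dropped. A policy may stay on the first arm for as long as it returns $1$, and it then has no regret when $\nu_1=\delta_1$.

### 3.1 The number of plays

**Theorem 4.** *Let $\beta\le e^{-2}$. For every $\beta$-sound policy, every instance and every $k\in\mathcal S$,*
$$q_\beta(T_k)\ge\frac{L-3\sqrt{HL\log L}}{\mathcal C_k}.$$

*Proof.* See Section B.2.

Theorems 2 and 4 show that the best bound on the number of plays is
$$(1+o(1))\,\frac{\log(1/\beta)}{\mathcal C_k}\qquad(\beta\to0),$$
and that one policy attains it for all arms at once. The instance may vary with $\beta$, provided that $\log K$, $\log\log(5a_k)$ and $H\log L$ are $o(L)$.

Abandoning an arm resembles stopping a sequential test of power one. The expected stopping time of such a test is governed by $\mathcal K(\nu_k)$; see [2], and [15] for betting tests. The smaller quantity $\mathcal C_k$ appears here because stopping late, like stopping wrongly, must have probability at most $\beta$.

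### 3.2 The regret

A *sound family* consists of one $\beta$-sound policy for each $\beta$. We call it *arm-wise optimal* if $\limsup_{\beta\to0}q_\beta(T_k)/L\le1/\mathcal C_k$ for every instance with $\mu^*<1$ and every $k\in\mathcal S$. Let
$$\omega=\frac{\max_{k\in\mathcal S}\Delta_k/\mathcal K(\nu_k)}{\sum_{k\in\mathcal S}\Delta_k/\mathcal K(\nu_k)}$$
be the largest share of one arm in the Burnetas–Katehakis constant.

**Theorem 5.** *For a sound family and an instance, let $\underline r=\liminf_{\beta\to0}q_\beta(R)/L$.*

*(i) We always have $\underline r\ge\Gamma\max\{1/2,\ 1-2\sqrt{H\omega}\}$.*

*(ii) If the suboptimal arms share one law, and in particular if $K=2$, then $\underline r\ge\Gamma$.*

*(iii) If the family is arm-wise optimal, then $\underline r\ge\Gamma$.*

*Consequently, $\beta$-MUCB satisfies $q_\beta(R)/L\to\Gamma$.*

*Proof.* See Section B.3.

The hypothesis in (iii) is needed.

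**Proposition 1.** *There are an instance and a sound family for which $\limsup_{\beta\to0}q_\beta(R)/L<\Gamma$.*

*Proof.* See Section B.4.

A policy can therefore beat $\Gamma$ on some instances, but only by giving up the optimal number of plays somewhere. For general instances, we do not determine the best regret coefficient over all sound families beyond the bounds in (5) and Theorem 5(i).

### 3.3 Small gaps

The iterated logarithm in (6) is also necessary, with its constant. The following lower bound is the bandit form of Farrell's phenomenon for sequential tests [8]; see also [13, 2].

**Proposition 2.** *Fix $\beta<1/2$ and $\mu^*\in(0,1)$. Consider two Bernoulli arms with means $\mu^*$ and $\mu^*-\Delta$. Every $\beta$-sound policy satisfies*
$$\limsup_{\Delta\to0}\frac{q_\beta(R)}{(2\sigma_2^2/\Delta)\log\log(1/\Delta)}\ge1,$$
*and equality holds for $\beta$-MUCB.*

*Proof.* See Section B.5.

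## A Proofs of the upper bounds

We write $D(x)=\mu^*-x$, and $\mathbb E_F$ for integration against a law $F$.

### A.1 Proof of Theorem 1

The density $1/(2\lambda\varphi(\lambda))$ has total mass $1/\log3<1$. It is nonincreasing, because the logarithmic derivative of $t\mapsto(3+t)\log^2(3+t)$ lies in $[0,1]$ for $t\ge0$.

Each product in $W_{k,s}(\mu_k)$ is a nonnegative martingale in $s$ with mean one. Hence $W_{k,s}(\mu_k)$ is a nonnegative martingale with mean at most one, and Ville's inequality gives (i).

For (ii), write $b=b(\lambda)$ and $\ell=\ell(\lambda)>2$. Then
$$e^b-be^\ell=(\ell-\log(2\ell))e^\ell>1 .$$
By concavity, $\log(1+cv)\ge c\log(1+v)$ for $c\in[0,1]$ and $v>-1$. Restricting the integral to $(0,\lambda)$ therefore gives
$$W_{k,s}(m)\ge\frac1{2\varphi(\lambda)}\int_0^1e^{cb}\,dc=\frac{e^b-1}{2\varphi(\lambda)b}>\frac{e^\ell}{2\varphi(\lambda)}=\frac2\beta .$$
The function $W_{k,s}$ is nondecreasing and satisfies $W_{k,s}(0)\le1$. It is left-continuous by monotone convergence. Thus $B_{k,s}<m$. ∎

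### A.2 Proof of Lemma 1

We use the following construction. For $\rho=0$, the identity (7) is the dual formula of Honda and Takemura [12].

**Lemma 2.** *Let $\mu^*<1$, let $F$ be a law with mean less than $\mu^*$, and let $\rho\ge0$. There are $\lambda\in(0,e^h]$ and a law $P$ with mean $\mu^*$ with the following properties. The function $Z=1+\lambda D$ takes values in $[0,e^h]$ and satisfies $\mathbb E_FZ^{-\rho-1}<\infty$. The law $Q=Z^{-\rho}F/\mathbb E_FZ^{-\rho}$ satisfies $dQ/dP=Z$ and*
$$\mathcal K(Q)=\mathrm{KL}(Q,P)=\mathbb E_Q\log Z. \tag{7}$$
*Moreover, for every $s>-1$,*
$$\mathbb E_QZ^s=\mathbb E_PZ^{1+s}\le1+s(1+s)e^{sh}\mathcal K(Q). \tag{8}$$

*Proof.* The function $f(\lambda)=\mathbb E_F[D(1+\lambda D)^{-\rho-1}]$ is continuous on $[0,e^h)$, and $f(0)>0$. If it has a zero, take that zero as $\lambda$.

Otherwise take $\lambda=e^h$. The integrand is nonincreasing in $\lambda$ and bounded above, so monotone convergence gives $f(e^h)\ge0$. Where $Z$ is small, $D$ is negative and bounded away from zero. Hence $F(\{1\})=0$ and $\mathbb E_FZ^{-\rho-1}<\infty$.

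In both cases $0\le Z\le1+e^h\mu^*=e^h$, and
$$p:=1-\mathbb E_Q[1/Z]=\lambda\,\mathbb E_Q[D/Z]\ge0,$$
with $p=0$ unless $\lambda=e^h$. Let $P=Z^{-1}Q+p\delta_1$. This is a probability law, and $\mathbb E_PD=p/\lambda-pe^{-h}=0$. Since $pZ(1)=0$, we have $dQ/dP=Z$, so $\mathrm{KL}(Q,P)=\mathbb E_Q\log Z$. If $P'$ has mean at least $\mu^*$, the variational inequality for relative entropy gives
$$\mathrm{KL}(Q,P')\ge\mathbb E_Q\log Z-\log\mathbb E_{P'}Z\ge\mathbb E_Q\log Z .$$
This proves (7).

For $z\in[0,e^h]$ we have
$$z^{1+s}-1-(1+s)(z-1)\le s(1+s)e^{sh}(z\log z-z+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $s(1+s)z^{s-1}\le s(1+s)e^{sh}/z$ for either sign of $s$. Substituting $Z$ and integrating against $P$ gives (8). ∎

*Proof of Lemma 1(i).* For $0<c<1$ we have $1+c\lambda D\ge c(1+\lambda D)$. Allowing the endpoint $\lambda=e^h$ therefore does not change the supremum $G_k(\rho)$.

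For any law $Q$ and $0<\lambda<e^h$, the variational inequality gives
$$\mathrm{KL}(Q,\nu_k)\ge G_k(\rho,\lambda)-\rho\,\mathbb E_Q\log(1+\lambda D),\qquad \mathcal K(Q)\ge\mathbb E_Q\log(1+\lambda D).$$
Hence $\mathrm{KL}(Q,\nu_k)+\rho\mathcal K(Q)\ge G_k(\rho)$. Both displayed inequalities are equalities for the pair $(\lambda,Q)$ of Lemma 2 with $F=\nu_k$. This proves the first formula.

Let $\mathcal A$ be the set of $(c,\kappa)\in\mathbb R^2$ for which there are laws $Q,P$ such that $P$ has mean at least $\mu^*$, $\mathrm{KL}(Q,\nu_k)\le c$ and $\mathrm{KL}(Q,P)\le\kappa$. This set is upward closed and contained in $[0,\infty)^2$. It is convex and closed, because relative entropy is jointly convex and weakly lower semicontinuous, and the laws on $[0,1]$ form a weakly compact set.

A point outside $\mathcal A$ is thus strictly separated from it by a linear form with nonnegative coefficients. Increasing both coefficients slightly preserves the separation, so we may take them positive. By the first formula,
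$$\mathcal A=\{(c,\kappa):c+\rho\kappa\ge G_k(\rho)\text{ for all }\rho>0\}. \tag{9}$$
Since $\mathcal C_k=\inf\{c:(c,c)\in\mathcal A\}$, the second formula follows.

*Proof of Lemma 1(ii).* Drop the index $k$. Put $\eta=2/a=\Delta/(\sigma^2+\Delta)\le1$ and $c=\eta(1-\Delta)<1$, so that $\lambda=\eta/(1+\rho)<1$. For $v\ge-c/(1+\rho)$,
$$(1+v)^{-\rho}\le1-\rho v+\frac{\rho(1+\rho)v^2}{2(1-c)} .$$
For $v\ge0$ this follows from Taylor's formula. For $v<0$ it follows from the binomial series, whose successive terms have ratio at most $(1+\rho)|v|\le c$.

Since $D\ge-(1-\Delta)$, we may take $v=\lambda D$. Using $1-c=(\sigma^2+\Delta^2)/(\sigma^2+\Delta)$ and $\mathbb ED^2=\sigma^2+\Delta^2$, we obtain
$$\mathbb E(1+\lambda D)^{-\rho}\le1-\frac\rho{1+\rho}\Big(\eta\Delta-\frac{\eta^2(\sigma^2+\Delta)}2\Big)=1-\frac\rho{1+\rho}\frac\Delta a .$$
Taking logarithms proves the bound on $G_k$. The bound on $\mathcal C_k$ follows with $\rho=1$. ∎

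### A.3 Proof of Theorem 2

Let $\mathcal E$ be the event of Theorem 1(i) for one fixed optimal arm. For $k\in\mathcal S$ and $0<\lambda<1/(1-\mu^*)$, define
$$S_{k,s}=\sum_{i=1}^s\log(1+\lambda D(X_{k,i})),\qquad \tau_k(\lambda)=\inf\{s\ge1:S_{k,s}\ge b(\lambda)\}.$$
After $\tau_k(\lambda)$ plays, the index of arm $k$ is below $\mu^*$ by Theorem 1(ii). On $\mathcal E$ the arm is then never selected again, so
$$T_k\le\tau_k(\lambda)\quad\text{on }\mathcal E. \tag{10}$$
Markov's inequality applied to $e^{-\rho S_{k,s}}$ gives
$$\mathbb P(\tau_k(\lambda)>s)\le\exp\big(\rho b(\lambda)-sG_k(\rho,\lambda)\big). \tag{11}$$
The right side is at most $\beta/(2K)$ whenever
$$s\,\frac{G_k(\rho,\lambda)}{1+\rho}\ge b(\lambda)\vee\log(2K/\beta). \tag{12}$$
We also note that, by Jensen's inequality,
$$G_k(\rho,\lambda)\le\rho\log(1+\lambda\Delta_k)\le\rho\lambda\Delta_k . \tag{13}$$

By (10) and a union bound, it suffices to find $(\rho,\lambda)$ satisfying (12) with $s=u_k$. If the minimum in (3) is its second term, take $\rho=1$ and $\lambda=1/a_k$, and apply Lemma 1(ii).

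Otherwise, let $M=b(z_k)\vee\log(2K/\beta)$. Both $M/u_k$ and $\Delta_k/(5a_k)$ are strictly less than $\mathcal C_k$. By Lemma 1(i), we can choose $(\rho,\lambda)$ so that $G_k(\rho,\lambda)/(1+\rho)$ exceeds both. Then (13) gives $1/(5a_k)\le\lambda<e^h$. Hence $b(\lambda)\le b(z_k)$, and (12) holds.

It remains to compare $u_k$ with $\bar u=\bar u_k$. The function $\varphi(z)/z$ is nonincreasing for $z\ge1$, and $\varphi(1)<4$. Together with (2), this gives
$$\varphi(a_k)\le4a_k\le w_k\le\bar u,\qquad \ell(a_k)\le\log(4\bar u/\beta)\le\bar u .$$
Thus $e^{b(a_k)}\le8\bar u^2/\beta$. The second term in (3) is therefore at most $w_k\log(4K\bar u(\bar u+1)/\beta)<\bar u$, and $u_k\le\bar u$. ∎

### A.4 Proof of Theorem 3

For each $k\in\mathcal S$, choose $(\rho_k,\lambda_k)$ with $g_k:=G_k(\rho_k,\lambda_k)>0$. By (11), $\tau_k=\tau_k(\lambda_k)$ is almost surely finite. Moreover,
$$S_{k,\tau_k}\le b_k^+:=b(\lambda_k)+\log(1+\lambda_k\mu^*).$$
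The process $\exp(sg_k-\rho_kS_{k,s})$ is a martingale with mean one. Optional stopping and Fatou's lemma give $\mathbb Ee^{g_k\tau_k}\le e^{\rho_kb_k^+}$.

Let $\theta=\min_{k\in\mathcal S}g_k/\Delta_k$. The $\tau_k$ are independent and $\theta\Delta_k/g_k\le1$, so Jensen's inequality gives
$$\mathbb E\exp\Big(\theta\sum_{k\in\mathcal S}\Delta_k\tau_k\Big)\le\exp\Big(\theta\sum_{k\in\mathcal S}\frac{\rho_k\Delta_k}{g_k}b_k^+\Big).$$
By Markov's inequality and (10), with probability at least $1-\beta$,
$$R\le\sum_{k\in\mathcal S}\frac{\rho_k\Delta_k}{g_k}b_k^++\log(2/\beta)\max_{k\in\mathcal S}\frac{\Delta_k}{g_k}. \tag{14}$$

To prove (5), fix $\Gamma'>\Gamma$ and choose the parameters so that $\sum_k\rho_k\Delta_k/g_k+\max_k\Delta_k/g_k\le\Gamma'$. By (13), $1/\Gamma'\le\lambda_k<e^h$. Hence both $b_k^+$ and $\log(2/\beta)$ are at most $b(\Gamma'\vee e^h)+h$. Apply (14) and let $\Gamma'\downarrow\Gamma$.

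To prove (6), let $U=\sum_ka_k(b(a_k)+1)$ and $V=\log(2/\beta)\max_ka_k$, so that $V\le U$. Take
$$\rho_k=\rho=\sqrt{V/U},\qquad \lambda_k=\frac2{(1+\rho)a_k}\in[1/a_k,1).$$
Then $b_k^+\le b(a_k)+1$. By Lemma 1(ii), the right side of (14) is at most $(1+\rho)U+(1+1/\rho)V=(\sqrt U+\sqrt V)^2$. ∎

## B Proofs of the lower bounds

### B.1 Changes of measure

We pass through an intermediate instance on which long exploration is typical. Fan and Glynn [7] use this strategy for regret tails by altering the optimal arm. Here we alter the suboptimal arms.

We use a standard consequence of data processing (see [11]). For probability measures $\mathbb Q,\mathbb P$ and an event $E$,
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q,\mathbb P)+\log2. \tag{15}$$
We also use that $\{T_k\le n\}$ is determined by the first $n$ rewards of arm $k$, the rewards of the other arms, and the randomization. To see this, run the policy until it requests reward $n+1$ from arm $k$.

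For $k\in\mathcal S$ and $x\ge0$, define
$$t_k(x)=\inf_{\rho>0}\frac{\rho+x}{G_k(\rho)} .$$
This function is finite, concave and nondecreasing. Lemma 1 gives $t_k(1)=1/\mathcal C_k$. It also gives $G_k(\rho)\le\rho\mathcal K(\nu_k)$, so $t_k(0)\ge1/\mathcal K(\nu_k)$. Finally, $\mathcal K(Q)\le h$ for every $Q$, as the choice $P=(1-\mu^*)Q+\mu^*\delta_1$ shows. Thus $t_k>0$.

**Lemma 3.** *(i) For every $k\in\mathcal S$ and $x\ge0$, there is a law $Q$ with mean less than $\mu^*$ such that*
$$\mathcal K(Q)=1/t_k(x),\qquad \mathrm{KL}(Q,\nu_k)\le x/t_k(x).$$

*(ii) We have $\Gamma=\max_x\sum_{k\in\mathcal S}\Delta_kt_k(x_k)$, where $x$ ranges over probability vectors on $\mathcal S$.*

*Proof.* (i) By (9), the point $(x/t_k(x),1/t_k(x))$ belongs to $\mathcal A$. This gives a law $Q$ with the required bound on $\mathrm{KL}(Q,\nu_k)$ and with $\mathcal K(Q)\le1/t_k(x)\le\mathcal K(\nu_k)$.

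The function $\mathcal K$ is finite, convex and weakly lower semicontinuous, so it is continuous on the segment from $Q$ to $\nu_k$. Move $Q$ along this segment until $\mathcal K(Q)=1/t_k(x)$. By convexity this does not increase $\mathrm{KL}(Q,\nu_k)$. Since $\mathcal K(Q)>0$, the mean of $Q$ is less than $\mu^*$.

(ii) Let $\mathcal B$ be the set of $v\in\mathbb R^{\mathcal S}$ such that, for some $(\rho_k)$,
$$v_j\ge\sum_{k\in\mathcal S}\frac{\rho_k\Delta_k}{G_k(\rho_k)}+\frac{\Delta_j}{G_j(\rho_j)}\quad\text{for all }j\in\mathcal S .$$
We check that $\mathcal B$ is convex. By Lemma 1(i), each $G=G_k$ is concave. Given $\rho',\rho''>0$ and $\alpha\in[0,1]$, put
$$c=\frac\alpha{G(\rho')}+\frac{1-\alpha}{G(\rho'')},\qquad \rho=\frac1c\Big(\frac{\alpha\rho'}{G(\rho')}+\frac{(1-\alpha)\rho''}{G(\rho'')}\Big).$$
Concavity gives $G(\rho)\ge1/c$. Hence $1/G(\rho)$ and $\rho/G(\rho)$ are at most the corresponding convex combinations of their values at $\rho'$ and $\rho''$. Applying this to each arm proves convexity.

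The minimax theorem for a bilinear function on two convex sets, one of them compact, now gives
$$\Gamma=\inf_{v\in\mathcal B}\max_x\langle x,v\rangle=\max_x\inf_{v\in\mathcal B}\langle x,v\rangle=\max_x\sum_{k\in\mathcal S}\Delta_kt_k(x_k).\qquad∎$$

**Lemma 4.** *Consider a $\beta$-sound policy and an instance $\mathbf Q=(Q_1,\dots,Q_K)$ with largest mean $\mu^*<1$.*

*(i) If $Q_k$ has mean $\mu^*$, then $\mathbb P_{\mathbf Q}(T_k\le n)\le\beta$ for all $n$.*

*(ii) If $Q_k$ has smaller mean, $0<\varepsilon<1$ and $n\mathcal K(Q_k)\le(1-\varepsilon)L$, then*
$$\mathbb P_{\mathbf Q}(T_k\le n)\le\exp\big(-\varepsilon^2L/(9H)\big).$$

*Proof.* (i) Replace $Q_k$ by $(1-\eta)Q_k+\eta\delta_1$. Arm $k$ becomes the only optimal arm, so $T_k\le n$ forces infinite regret and has probability at most $\beta$. The replacement changes the probability of this event by at most $n\eta$. Let $\eta\to0$.

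(ii) Apply Lemma 2 with $F=Q_k$ and $\rho=0$. If $Q_k$ is replaced by the resulting law $P$, then $\{T_k\le n\}$ has probability at most $\beta$ by (i). For $s>0$, Hölder's inequality and (8) give
$$\mathbb P_{\mathbf Q}(T_k\le n)\le\beta^{s/(1+s)}\big(\mathbb E_PZ^{1+s}\big)^{n/(1+s)}\le\exp\Big(-\frac{sL}{1+s}+se^{sh}(1-\varepsilon)L\Big).$$
Take $s=\varepsilon/(2H)\le1/2$. Since $1/(1+s)\ge e^{-s}$ and $1-\varepsilon\le e^{-\varepsilon}$, the exponent is at most
$$-sLe^{-s}(1-e^{-\varepsilon/2})\le-\frac{\varepsilon^2L}{2H}\,e^{-1/2}(1-e^{-1/2})\le-\frac{\varepsilon^2L}{9H}.\qquad∎$$

### B.2 Proof of Theorem 4

Let $\varepsilon=3\sqrt{H\log L/L}$. The claim is trivial if $\varepsilon\ge1$, so assume $\varepsilon<1$. Put $n=\lfloor(1-\varepsilon)L/\mathcal C_k\rfloor$.

Form $\mathbf Q$ by replacing $\nu_k$ with the law $Q$ of Lemma 3(i) for $x=1$. Then $\mathcal K(Q)=\mathcal C_k$ and $\mathrm{KL}(Q,\nu_k)\le\mathcal C_k$. Lemma 4 gives $\mathbb P_{\mathbf Q}(T_k>n)\ge1-1/L$. By (15),
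$$\Big(1-\frac1L\Big)\log\frac1{\mathbb P_\nu(T_k>n)}\le n\mathcal C_k+\log2\le(1-\varepsilon)L+\log2<L-1,$$
where the last step uses $\varepsilon L\ge3\sqrt{2\log2}>1+\log2$. Thus $\mathbb P_\nu(T_k>n)>\beta$, and
$$q_\beta(T_k)\ge n+1\ge(1-\varepsilon)L/\mathcal C_k.\qquad∎$$

### B.3 Proof of Theorem 5

For $x\in[0,\infty)^{\mathcal S}$, let $\mathbf Q(x)$ be the instance obtained by replacing each suboptimal $\nu_k$ with the law $Q_k$ of Lemma 3(i) for $x_k$. In this proof, $R_n$ and $R$ are always computed with the gaps of $\nu$. Let $x^*$ be a maximizer in Lemma 3(ii).

**A general bound.** We first show that $\underline r\ge r$ whenever $r>0$ and $x$ satisfy
$$r\le\sum_{k\in\mathcal S}\Delta_kt_k(x_k)\qquad\text{and}\qquad rx_k\le\Delta_kt_k(x_k)\ \text{ for all }k\in\mathcal S. \tag{16}$$
Fix $0<r'<r$, and let $\mathbf Q=\mathbf Q(x)$ and $\zeta=\inf\{n:R_n>r'L\}$. By Lemma 4 and the first condition, $\mathbb P_{\mathbf Q}(\zeta<\infty)\to1$ as $\beta\to0$.

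The second condition gives $\mathrm{KL}(Q_k,\nu_k)\le\Delta_k/r$. By the chain rule, the relative entropy between the two laws of the history stopped at $\zeta\wedge n$ is
$$\sum_{k\in\mathcal S}\mathbb E_{\mathbf Q}[T_k(\zeta\wedge n)]\,\mathrm{KL}(Q_k,\nu_k)\le\frac{\mathbb E_{\mathbf Q}R_{\zeta\wedge n}}r\le\frac{r'L+1}r .$$
Apply (15) to $\{\zeta\le n\}$ and let $n\to\infty$. We obtain $\mathbb P_\nu(R>r'L)\ge\beta^{r'/r+o(1)}$, which exceeds $\beta$ for small $\beta$. Hence $\underline r\ge r'$, and we let $r'\uparrow r$.

**Part (i).** Take $r=\Gamma/2$. Set $x_k=x_k^*$ if $\Delta_kt_k(x_k^*)\ge rx_k^*$, and $x_k=0$ otherwise. Arms of the second kind contribute at most $r$ to $\sum_k\Delta_kt_k(x_k^*)=2r$. So (16) holds, and $\underline r\ge\Gamma/2$.

Taking $x=0$ in (16) gives $\underline r\ge\Sigma:=\sum_{k\in\mathcal S}\Delta_k/\mathcal K(\nu_k)$. To compare $\Sigma$ with $\Gamma$, apply Lemma 2 to $F=\nu_k$ with exponent zero, and use (8) with $s=-\rho$, where $0<\rho<1/H$. This yields
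$$G_k(\rho)\ge\rho(1-\rho)e^{-\rho h}\mathcal K(\nu_k)\ge\rho(1-\rho H)\mathcal K(\nu_k).$$
Suppose $\varepsilon:=\sqrt{H\omega}<1$, since otherwise there is nothing left to prove. Choosing all $\rho_k=\sqrt{\omega/H}$ in (4) gives $\Gamma\le\Sigma(1+\varepsilon)/(1-\varepsilon)$. Hence $\Sigma\ge(1-2\varepsilon)\Gamma$.

**Part (ii).** By symmetry and concavity, we may take $x^*$ uniform. Then (16) holds with $x=x^*$ and $r=\Gamma$.

**Part (iii).** We first show that arm-wise optimality also controls the typical number of plays. Let $\mathbf Q$ be any instance with largest mean $\mu^*$, let $k$ be suboptimal in it, and put $\kappa=\mathcal K(Q_k)$. We claim that
$$\mathbb P_{\mathbf Q}(T_k>uL)\to0\quad\text{for every }u>1/\kappa. \tag{17}$$
If $Q_k$ is a point mass, its constant $\mathcal C_k$ equals $\kappa$ by (1), and the claim is immediate.

Otherwise, take $Z$ from Lemma 2 applied to $F=Q_k$ with exponent zero. Under $Q_k$, the variable $Z$ is positive, bounded and nonconstant, and $\mathbb E_{Q_k}\log Z=\kappa$. For $\rho>0$, let $F_\rho=Z^\rho Q_k/\mathbb E_{Q_k}Z^\rho$. The function
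$$\rho\mapsto\mathrm{KL}(Q_k,F_\rho)=\log\mathbb E_{Q_k}Z^\rho-\rho\kappa$$
is continuous and tends to $0$ as $\rho\to0$. It tends to infinity as $\rho\to\infty$, because the essential supremum of $\log Z$ exceeds $\kappa$. Choose $\rho$ for which it equals $1/u$.

Let $\mathbf Q'$ be $\mathbf Q$ with $Q_k$ replaced by $F_\rho$. Since $Z$ decreases with the reward, the mean of $F_\rho$ is at most that of $Q_k$, so arm $k$ is still suboptimal. By Lemma 1(i), its Chernoff constant in $\mathbf Q'$ satisfies
$$\mathcal C'\ge\frac{-\log\mathbb E_{F_\rho}Z^{-\rho}}{1+\rho}=\frac{1/u+\rho\kappa}{1+\rho}>\frac1u .$$
Choose $u'\in(1/\mathcal C',u)$ and $c\in(1/u,1/u')$, and put $n=\lfloor u'L\rfloor$. Arm-wise optimality on $\mathbf Q'$ gives $\mathbb P_{\mathbf Q'}(T_k>n)\le\beta$ for small $\beta$. By the law of large numbers, the log-likelihood ratio of $Q_k$ to $F_\rho$ on the first $n$ rewards is at most $cn$ with $\mathbb P_{\mathbf Q}$-probability tending to one. Therefore
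$$\mathbb P_{\mathbf Q}(T_k>n)\le\beta e^{cn}+o(1)\to0,$$
which proves (17).

Now fix $0<\varepsilon<1$, and take $x=(1-\varepsilon)x^*$ and $\mathbf Q=\mathbf Q(x)$. By Lemma 4 and (17), the event
$$E=\big\{(1-\varepsilon)t_k(x_k)L<T_k\le(1+\varepsilon)t_k(x_k)L\ \text{ for all }k\in\mathcal S\big\}$$
has $\mathbb P_{\mathbf Q}$-probability tending to one. It is determined by the randomization, the rewards of the optimal arms, and the first $\lfloor(1+\varepsilon)t_k(x_k)L\rfloor$ rewards of each $k\in\mathcal S$. The relative entropy between the two laws of these data is at most
$$(1+\varepsilon)L\sum_{k\in\mathcal S}x_k=(1-\varepsilon^2)L .$$
By (15), $\mathbb P_\nu(E)>\beta$ for small $\beta$. Concavity and positivity of $t_k$ give $t_k(x_k)\ge(1-\varepsilon)t_k(x_k^*)$, so $R>(1-\varepsilon)^2\Gamma L$ on $E$. Letting $\varepsilon\to0$ proves (iii).

The final assertion follows from (iii), Theorem 2 and (5). ∎

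### B.4 Proof of Proposition 1

Let $\nu_1=\delta_{1/2}$, let $\nu_2$ be Bernoulli with mean $1/4$, and add $N=6400$ arms with law $\delta_0$. The Bernoulli law with mean $3/8$ has relative entropy less than $1/25$ to each of the Bernoulli laws with means $1/4$ and $1/2$. Hence $\mathcal C_2<1/25$. Since $\mathcal K(\delta_0)\le\log2$, Lemma 3(ii) gives
$$\Gamma\ge\frac{25}4+\frac N{2\log2}.$$

Put $L'=\log(4/\beta)$ and $n=\lceil18L'\rceil$. Consider the following policy. As soon as one of its checks fails, it discards its data and runs $(\beta/2)$-MUCB forever.

1. Play arm 2 for $n$ rounds, and call the average reward $Y_1$.
2. If $Y_1\le1/3$, set $c=1$. Otherwise set $c=63/64$, play arm 2 for another $16n$ rounds, and check that the average $Y_2$ of these new rewards is at most $7/24$.
3. Play each of the last $N$ arms $\lceil cL'/\log2\rceil$ times, and check that all these rewards are zero.
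4. Play arm 1 forever, checking that each reward equals $1/2$.

*Soundness.* On any instance, one of $1/3-\mu_2$ and $\mu_2-7/24$ is at least $1/48$. Hoeffding's inequality therefore gives
$$\mathbb P(Y_1>1/3,\ Y_2\le7/24)\le e^{-2n/48^2}\le e^{-L'/64}.$$
The fallback policy causes infinite regret with probability at most $\beta/2$. Infinite regret without a failed check has positive probability only if the first arm has law $\delta_{1/2}$ and some arm $j$ has mean above $1/2$.

If $j=2$, all checks succeed with probability at most
$$\mathbb P(Y_1\le1/3)+\mathbb P(Y_2\le7/24)\le2e^{-n/18}\le\beta/2 .$$
If $j\ge3$, arm $j$ returns zero with probability at most $1/2$. All checks then succeed with probability at most $e^{-L'}+e^{-L'/64}e^{-63L'/64}=\beta/2$. Thus the policy is $\beta$-sound.

*Regret on $\nu$.* A check fails with probability at most $\mathbb P(Y_2>7/24)\le e^{-n/18}\le\beta/4$. Considering the two branches of step 2, we obtain
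$$\limsup_{\beta\to0}\frac{q_\beta(R)}L\le\max\Big\{\frac92+\frac N{2\log2},\ \frac{153}2+\frac{63}{64}\cdot\frac N{2\log2}\Big\}=\frac92+\frac N{2\log2}<\Gamma .$$
The equality uses $N/(128\log2)>72$. ∎

### B.5 Proof of Proposition 2

The upper bound for $\beta$-MUCB follows from (6), since $a_2\sim2\sigma_2^2/\Delta$ and $b(a_2)\sim\log\log(1/\Delta)$.

For the lower bound, suppose that the limit superior is less than $1-\varepsilon$ for some $\varepsilon\in(0,1)$. For large $j$, let $\mathbb P_j$ correspond to the gap $1/j!$, and let $\mathbb P_0$ correspond to the gap zero. Let $d_j$ be the relative entropy of the second arm's law under $\mathbb P_j$ to its law under $\mathbb P_0$, and put
$$n_j=\lfloor(1-\varepsilon)(\log j)/d_j\rfloor .$$
We have $d_j\sim(j!)^{-2}/(2\mu^*(1-\mu^*))$ and $\log\log j!\sim\log j$. Hence, for large $j$, the $n_j$ increase and $\mathbb P_j(T_2\le n_j)\ge1-\beta$.

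Since $n_{j-1}d_j\to0$, Pinsker's inequality and Lemma 4(i) give $\mathbb P_j(T_2\le n_{j-1})\le\beta+o(1)$. The disjoint events $E_j=\{n_{j-1}<T_2\le n_j\}$ thus satisfy $\mathbb P_j(E_j)\ge1-2\beta-o(1)$.

Under $\mathbb P_j$, the log-likelihood ratio of the first $n_j$ rewards of arm 2 has mean at most $(1-\varepsilon)\log j$ and variance $O(\log j)$. By Chebyshev's inequality, it is at most $\log j$ with probability $1-o(1)$. Therefore
$$\mathbb P_0(E_j)\ge\frac{1-2\beta-o(1)}j .$$
The sum over $j$ diverges, which is impossible for disjoint events. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online least squares estimation with self-normalized processes: an application to bandit problems. arXiv:1102.2670, 2011.

[2] S. Agrawal, A. Ram and A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952, 2025.

[3] J.-Y. Audibert, R. Munos and C. Szepesvári. Use of variance estimation in the multi-armed bandit problem. 2006.

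[4] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 410(19):1876–1902, 2009.

[5] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 17(2):122–142, 1996.

[6] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507, 1952.

[7] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. *Oper. Res.*, 2024.

[8] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35:36–72, 1964.

[9] P. Forré. The type-II error of test supermartingales: e-power versus the Chernoff–Stein exponent. arXiv:2609.27765, 2026.

[10] A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. arXiv:1805.05071, 2018.

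[11] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. arXiv:1602.07182, 2016.

[12] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, pages 67–79, 2010.

[13] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6(1):4–22, 1985.

[15] F. Orabona. Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821, 2026.

[16] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory*, 70(1), 2024.

[17] S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

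[18] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41:1397–1409, 1970.

[19] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 86(1):1–27, 2024.
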